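# Mixed models for repeated measures without time-by-covariate interactions have a unique fit below a sharp threshold and can lose type I error control above it

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal trials are often analyzed with a mixed model for repeated measures (MMRM) in which each baseline covariate has one coefficient shared by all timepoints. Existing theory compares this estimator with its competitors as though its likelihood identified a single fit. We ask when that is so. Under dropout that is completely at random, the limiting profile likelihood of the shared coefficient has the form of a Cauchy location likelihood, so it can have several peaks. We find the sharp condition that excludes them. It involves only the completion rate and the largest squared canonical correlation between the covariates and the changes in outcome. Below an explicit threshold, the fit is unique in large samples and the usual Wald test is valid under arbitrary misspecification. Arbitrarily close above it, peaks can tie and the one-sided test can over-reject, even with sandwich standard errors and 1:1 randomization. With enough timepoints and covariates, the limiting type I error can be arbitrarily close to one, however little dropout there is.

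## 1 Introduction

Many randomized trials measure a continuous outcome at several visits and report the treatment effect at the last one. Some subjects leave early. A standard analysis retains their data by fitting MMRM with an unstructured covariance matrix [9]. The analyst must then decide whether the coefficients of the baseline covariates may vary by visit.

Schuler [10] showed that sharing these coefficients can cost power and can create bias under covariate-dependent dropout. That paper describes the shared coefficient as a compromise between timepoints. It also suggests that robust standard errors restore type I error control when dropout is missing completely at random (MCAR). Wang and Du [14] gave the most general theory we know of. Under MCAR and regularity conditions for M-estimators, they proved consistency and asymptotic normality whether or not the model is correct.

Arguments of this kind begin with a single limiting value of the parameters. That starting point is secure in two cases. With time-by-covariate interactions and monotone dropout, the fit has a closed form [1, 12]. Without dropout, the shared-coefficient model is a growth curve model and again has a closed form [6]. With both shared coefficients and dropout, the fit is found iteratively (see [15] for the one-sample growth curve model). We know of no result on whether it is unique.

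There is reason to ask. Multiple modes occur in seemingly unrelated regressions [4], variance component models [5] and the Behrens–Fisher problem [3, 11]. The last is the closest precedent: with one covariate and two dropout patterns, our limiting objective has the Behrens–Fisher form, whose bimodal region Drton [3] describes.

Here we give a sharp condition for uniqueness that holds for any number of timepoints and covariates and any distribution of dropout times. We also give a conservative version that applies to a finite dataset under any dropout mechanism. We then show that the same threshold governs the validity of the Wald test. Below it, our results supply the uniqueness that the asymptotic theory needs. Above it, they show that a condition of this kind cannot be dropped.

## 2 Estimators

**Notation.** Each of $n$ subjects has covariates $X\in\mathbb R^K$, treatment $W\in\{0,1\}$ and outcomes $Y=(Y_1,\dots,Y_J)^\top$, with $J\ge2$. We observe $Y_1,\dots,Y_T$. Subjects with no outcomes do not enter the likelihood, so we take $T\ge1$. Write
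$$d_j=P(T=j),\qquad p_j=P(T\ge j),\qquad c=d_J,$$
and use hats for sample proportions. We call $c$ the *completion rate*. The changes in outcome are $D_j=Y_j-Y_1$ for $j\ge2$. The target is $\tau_J=E[Y_J\mid W=1]-E[Y_J\mid W=0]$.

An *MCAR trial* has independent, identically distributed subjects such that:

- $W\sim\text{Bernoulli}(1/2)$ is independent of $X$;
- $T$ is independent of $(X,W,Y)$, and $0<c<1$;
- $(X,Y)$ has finite fourth moments, and $S=E[\operatorname{Cov}((X,Y)\mid W)]$ is nonsingular.

Neither linearity nor normality is assumed.

**MMRM: without time-covariate interactions.** The working model is
$$Y_j=\mu_j+X^\top\beta+W\tau_j+\epsilon_j,\qquad \epsilon\sim\mathcal N(0,\Sigma),$$
with $\Sigma$ unstructured. The estimate is a global maximizer of the observed-data likelihood. We write SE for either the model-based standard error of $\hat\tau_J$ or its sandwich version [7]. All results hold for both. The one-sided level-$\alpha$ test rejects when $\hat\tau_J/\mathrm{SE}>z_\alpha$, the upper $\alpha$ normal quantile.

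**MMRM⊗: with time-covariate interactions.** This model replaces $\beta$ by $\beta_j$. Its likelihood factors into $J$ linear regressions and has one stationary point [1, 12].

## 3 Uniqueness

### 3.1 Theory

For a covariance matrix $S$ of $X$ and at least the first $j$ outcomes, define
$$q_j(\beta;S)=\min_\gamma\ \operatorname{Var}_S\Big(Y_1-X^\top\beta-\sum_{k=2}^j\gamma_kD_k\Big).$$
This is a positive quadratic function of $\beta$. Let $S_j$ be the pooled within-arm sample covariance matrix of $(X,Y_1,\dots,Y_j)$ among subjects with $T\ge j$, using their number as divisor. We assume that both arms contain completers and that $S_J$ is nonsingular.

**Proposition 1.** *Up to a constant, $-2/n$ times the profile log-likelihood of $\beta$ is*
$$F_n(\beta)=\log q_1(\beta;S_1)+\sum_{j=2}^J\hat p_j\log\frac{q_j(\beta;S_j)}{q_{j-1}(\beta;S_j)}.\tag{1}$$
*Stationary points of the full likelihood correspond one-to-one to those of $F_n$. In an MCAR trial, $F_n$ converges in probability, uniformly on $\mathbb R^K$, to*
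$$F(\beta)=\sum_{j=1}^Jd_j\log q_j(\beta;S).\tag{2}$$

With one covariate, $q_j$ is proportional to $\varsigma_j^2+(\beta-b_j)^2$. Here $b_j$ is the limiting MMRM coefficient for the first $j$ timepoints without dropout. Thus $F$ is the weighted negative log-likelihood of Cauchy observations $b_1,\dots,b_J$ with scales $\varsigma_j$. Such a likelihood averages nearby observations but can choose between distant ones [2].

What keeps the observations close is a limit on how well the covariates predict change. Let $\Lambda=\Lambda(S)$ be the largest squared canonical correlation between $X$ and $(D_2,\dots,D_J)$. With one covariate, this is the within-arm $R^2$ of $X$ on the changes. It is zero when the MMRM mean model is correct. Define
$$\boxed{\ \Lambda^*(c)=1-\frac{s^3(s-1)}{2(s+2)},\qquad s=\sqrt{\frac{4-2c}{1+c}}\ }\tag{3}$$
This function increases from 0 to 1:

| Completion rate $c$ | 0.25 | 0.50 | 0.60 | 0.70 | 0.80 | 0.90 |
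|---|---|---|---|---|---|---|
| $\Lambda^*(c)$ | 0.571 | 0.828 | 0.888 | 0.931 | 0.962 | 0.985 |

Our first theorem makes no assumption about how the data arose. Let $\hat\Lambda=\Lambda(S_J)$, and let $S_J^{[j]}$ be the block of $S_J$ for $(X,Y_1,\dots,Y_j)$. To measure how much completers differ from the other subjects, let $\theta\ge0$ be the smallest number such that
$$(1+\theta)^{-1}S_J^{[j]}\preceq S_j\preceq(1+\theta)S_J^{[j]}\quad\text{for all }j.$$

**Theorem 1.** *If $0<\hat c<1$ and*
$$\frac{\hat\Lambda}{\Lambda^*(\hat c)}+\frac{12(J-1)\theta}{\hat c}<1,\tag{4}$$
*then the MMRM likelihood has exactly one stationary point, which is its global maximum.*

The second term in (4) is conservative, and it tends to zero under MCAR. The first term cannot be improved.

**Theorem 2.** *Fix $J\ge2$, $K\ge1$ and any distribution of $T$ with $0<c<1$.*

*(a) In every MCAR trial with $\Lambda<\Lambda^*(c)$, $F$ has exactly one stationary point $\beta^*$. The likelihood has exactly one stationary point with probability tending to one, and $\hat\beta\to\beta^*$ in probability.*

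*(b) For every $\Lambda_0>\Lambda^*(c)$, there is a nonsingular $S$ with $\Lambda(S)<\Lambda_0$ for which $F$ has exactly two global minimizers, each with positive definite Hessian.*

The threshold therefore does not depend on the number of visits, the number of covariates or the timing of dropout.

### 3.2 Examples

#### 3.2.1 Setup

We evaluate three MCAR settings by direct calculation.

1. The parameters that Tang [12, §3.2.1] based on an antidepressant trial, with completion rate 0.75.
2. The setting of [10] with 30% dropout per visit, error correlation 0.9 and a 20% reduction in the final covariate effect.
3. Two visits with $c=1/2$, $Y_1=\epsilon_1$ and $Y_2=3X+\epsilon_2$. Here $X,\epsilon_1,\epsilon_2$ are independent centered normals with variances $1,1,1/8$.

#### 3.2.2 Results

In the first setting $\Lambda\approx0.017$, far below the threshold of 0.948. In the second, $\Lambda=40/49\approx0.816$, just below $\Lambda^*(0.49)\approx0.821$. Both have a unique limiting fit.

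In the third, $\Lambda=8/9$ exceeds $\Lambda^*(1/2)$, and up to a constant
$$F(\beta)=\tfrac12\log(1+\beta^2)+\tfrac12\log\{1+(\beta-8/3)^2\}.$$
The global minimizers are $(4\pm\sqrt7)/3$, and the midpoint $4/3$ is a local *minimum* of the profile likelihood. By Lemma 3 in the appendix, MMRM picks each mode with limiting probability $1/2$. The corresponding limits of $n\,\mathrm{SE}^2$ are about 3.9 and 48.6, against 1 for MMRM⊗. However large the trial, chance decides between two confidence intervals whose widths differ by a factor of 3.5.

## 4 Type I error

### 4.1 Theory

At any one mode, the estimated treatment effect is asymptotically normal and its standard error is correct. When modes tie, however, the data choose among them. That choice can be correlated with the estimation error, and neither standard error accounts for it.

**Theorem 3.** *Fix $J\ge2$, $K\ge1$ and any distribution of $T$ with $0<c<1$.*

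*(a) In every MCAR trial with $\Lambda<\Lambda^*(c)$, $(\hat\tau_J-\tau_J)/\mathrm{SE}$ converges in distribution to $\mathcal N(0,1)$.*

*(b) For every $\Lambda_0>\Lambda^*(c)$, there is an MCAR trial with bounded data, $\tau_J=0$ and $\Lambda<\Lambda_0$ in which the limiting type I error of the one-sided test exceeds $\alpha$, for every $\alpha\in(0,1)$.*

Without a restriction on $\Lambda$, the inflation can be severe.

**Theorem 4.** *Let $K=J-1$ and fix dropout probabilities $d_1,\dots,d_J>0$. Let $\bar\alpha$ be the supremum of the limiting type I error of the one-sided level-$\alpha$ test over MCAR trials with these probabilities, bounded data and $\tau_J=0$.*

*(a) For fixed $J$, $\liminf\bar\alpha\ge1-(1-\alpha)^J$ as $c\to1$.*

*(b) If $J\to\infty$ with $c$ bounded away from zero, then $\bar\alpha\to1$.*

The two-sided test at level $2\alpha$ rejects whenever the one-sided test does, so it inherits these lower bounds.

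### 4.2 Example

At $\alpha=0.025$, the bound in Theorem 4(a) is 11.9% for five visits and 22.4% for ten. It is approached as dropout *vanishes*, although the test is asymptotically valid with no dropout at all. In the construction, the dropouts create $J$ tied modes with nearly independent test statistics. Maximizing the likelihood then amounts to reporting the largest statistic.

## 5 Discussion

For trials resembling our first example, these results are reassuring. If at least half the subjects complete an MCAR trial, multiple limiting modes require some combination of covariates to explain over 82% of the within-arm variance of some contrast between visits. Only a large failure of the shared-coefficient model can do this.

For a prespecified analysis that must be valid under any data-generating process, the conclusion is different. Randomization, MCAR dropout and robust standard errors are not enough. Our counterexamples use exact ties, and those in Theorem 4 also use rare large observations. They show what can be guaranteed and are not meant to describe typical trials. MMRM⊗ avoids the problem, which adds to the reasons given in [10] for preferring it.

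Formula (1) also helps with computation. With one covariate, all stationary points are roots of a polynomial of degree at most $4J-3$. The global maximum can therefore be found without starting values, even when (4) fails.

We have treated maximum likelihood with monotone dropout. We have not treated restricted maximum likelihood, intermittent missingness or the boundary case $\Lambda=\Lambda^*(c)$.

## Appendix A. Additional notation and setup

Put $d=1-c$ and $\tilde W=2W-1$. A tilde on $X$, $Y$ or $D$ denotes centering at the population mean of the subject's arm. Let $R_j(\beta)=\tilde Y_j-\tilde X^\top\beta$. Let $U_j(\beta)$ be the residual from the population least-squares regression of $R_1(\beta)$ on $\tilde D_2,\dots,\tilde D_j$. Then $EU_j^2=q_j(\beta;S)$. We omit $S$ when it is clear.

Two facts follow from the definition of $q_j$. First, it is a positive definite quadratic form in $(1,\beta)$, and $q_1\ge\dots\ge q_J$. Second, $S'\preceq kS$ implies $q_j(\cdot\,;S')\le kq_j(\cdot\,;S)$.

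In terms of $s\in(1,2)$ from (3),
$$c=\frac{4-s^2}{2+s^2},\qquad d=\frac{2(s^2-1)}{2+s^2},\qquad \Lambda^*=\frac{(2-s)(1+s)(2+s^2)}{2(2+s)}.\tag{5}$$
We also use
$$\lambda=\frac{2(s+2)}{s+1}\in(2,3),\qquad r_0=\frac{s(2-s)}{2(s+1)},\qquad r_1=\frac{s(s+2)}{2(s^2-1)}>1.$$

## Appendix B. Maximum likelihood

### B.1 The profile likelihood is a sum of logarithms of quadratics.

*Proof of Proposition 1.* Fix $\beta$. Following [1], factor the likelihood into $J$ normal regressions. The $j$th regresses $Y_j-X^\top\beta$ on an intercept, $W$ and the earlier $Y_k-X^\top\beta$, among subjects with $T\ge j$. The parameters of these regressions vary freely and are in smooth bijection with $(\mu,\tau,\Sigma)$.

Each regression likelihood has one stationary point, its maximum, which depends smoothly on $\beta$. This gives the correspondence of stationary points. It also shows that $-2/n$ times the profile is $\sum_j\hat p_j\log\hat v_j$ plus a constant, where
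$$\hat v_j=\frac{\det\operatorname{Cov}_{S_j}(R_1,\dots,R_j)}{\det\operatorname{Cov}_{S_j}(R_1,\dots,R_{j-1})}.$$
The change of variables $(R_1,\dots,R_k)\mapsto(R_1,\tilde D_2,\dots,\tilde D_k)$ has determinant one. Hence
$$\det\operatorname{Cov}(R_1,\dots,R_k)=q_k(\beta)\det\operatorname{Cov}(D_2,\dots,D_k).\tag{6}$$
The last factor does not involve $\beta$, which proves (1).

Under MCAR, $S_j$ converges to the corresponding block of $S$, and $\hat p_j\to p_j$. Convergence of (1) is uniform by the second fact in Appendix A and because each $\log(q_j/q_{j-1})$ is bounded in $\beta$. The limit telescopes to (2). ∎

The same boundedness shows that $F_n$ and $F$ tend to infinity as $|\beta|\to\infty$.

### B.2 Below the threshold, every stationary point is a mode.

Fix $\beta$ and a direction $x\ne0$, and write
$$q_j(\beta+tx)=q_j(\beta)(1+2a_jt+h_jt^2),\qquad a_j^2<h_j.$$
Half the first derivative of $F$ along this line is $\sum d_ja_j$. Half the second derivative is $\sum d_j(h_j-2a_j^2)$.

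**Lemma 1.** *If $\Lambda\le\Lambda^*(c)$, then $h_j\le h_J/(1-\Lambda)$ for all $j$, and*
$$\sum_jd_j(h_j-2a_j^2)+\lambda a_J\sum_jd_ja_j\ \ge\ c\,h_J\,\frac{1-\Lambda/\Lambda^*}{1-\Lambda}.\tag{7}$$

*Proof.* The left side of (7) equals $\sum_{j<J}(d_j/d)\,\mathcal G_j$, where
$$\mathcal G_j=c(h_J-2a_J^2)+d(h_j-2a_j^2)+\lambda a_J(ca_J+da_j).$$
It suffices to bound each $\mathcal G_j$. Fix $j<J$ and set
$$r=q_J(\beta)/q_j(\beta)\in(0,1],\qquad b=a_j-ra_J,\qquad v=h_j-rh_J.$$
Since $q_j\ge q_J$, the quadratic $(1-r)+2bt+vt^2$ is nonnegative. Thus $v\ge0$ and $b^2\le(1-r)v$.

The leading coefficient $q_j(\beta)h_j$ is the residual variance of $X^\top x$ given $D_2,\dots,D_j$. It lies between $(1-\Lambda)\operatorname{Var}(X^\top x)$ and $\operatorname{Var}(X^\top x)$. Therefore $rh_J\ge(1-\Lambda)h_j$. This proves the first claim and gives
$$v\le\kappa rh_J,\qquad\text{where }\kappa=\Lambda/(1-\Lambda).$$

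Put $\kappa^*=\Lambda^*/(1-\Lambda^*)$, $y=c+dr$ and $w=\lambda y-2c-2dr^2$. Substitution gives
$$\mathcal G_j=yh_J+dv-2db^2+d(\lambda-4r)a_Jb+wa_J^2.$$
As a function of $r$, $w$ is concave with endpoint values $c(\lambda-2)$ and $\lambda-2$. So $w>0$.

We now use three bounds. The last two terms of $\mathcal G_j$ sum to at least $-d^2(\lambda-4r)^2b^2/(4w)$. Next, $b^2\le(1-r)v$. Finally,
$$yh_J\ge ch_J(1-\kappa/\kappa^*)+\frac{yv}{\kappa^*r}.$$
Together these give
$$\mathcal G_j\ge ch_J\Big(1-\frac\kappa{\kappa^*}\Big)+\frac{v\,\Pi(r)}{4rw},$$
where
$$\Pi(r)=4w\Big\{\frac y{\kappa^*}+dr(2r-1)\Big\}-d^2r(1-r)(\lambda-4r)^2.$$

The quartic terms of $\Pi$ cancel. Using (5), the coefficients of $r^3,r^2,r,1$ in $\Lambda^*\Pi/(8d^2)$ are
$$-1,\qquad\frac{s(-2s^2+7s-2)}{2(s^2-1)},\qquad\frac{s^2(2-s)(s^2-5s-2)}{4(s+1)^2(s-1)},\qquad\frac{s^3(2-s)^2(s+2)}{8(s+1)^3(s-1)}.$$
These equal $-1$, $2r_0+r_1$, $-r_0^2-2r_0r_1$ and $r_0^2r_1$. Hence
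$$\Pi(r)=\frac{8d^2}{\Lambda^*}(r-r_0)^2(r_1-r)\ge0\quad\text{on }[0,1].$$
Since $1-\kappa/\kappa^*=(1-\Lambda/\Lambda^*)/(1-\Lambda)$, (7) follows. ∎

The next lemma transfers this bound to the sample.

**Lemma 2.** *Let $f(t)=f(0)(1+2at+ht^2)$ with $f(0)>0$ and $h>a^2$. Let $g$ be a quadratic with $(1+\theta)^{-1}f\le g\le(1+\theta)f$. Then at $t=0$,*
$$\tfrac12|(\log g-\log f)'|\le\theta\sqrt h,\qquad\tfrac12|(\log g-\log f)''|\le(2\theta+\theta^2)h.$$

*Proof.* Put $b=\sqrt{h-a^2}$ and $z=a+ib$. Half the first and second derivatives of $\log f$ are $\operatorname{Re}z$ and $-\operatorname{Re}z^2$, and $|z|^2=h$.

Write $g=f(0)\,(1+at,\,bt)\,N\,(1+at,\,bt)^\top$ with $N$ symmetric. Its eigenvalues $\nu_-\le\nu_+$ lie in $[(1+\theta)^{-1},1+\theta]$. The complex number associated with $g$ is $z_g=a+b(N_{12}+i\sqrt{\det N})/N_{11}$. Thus
$$|z_g-z|^2=b^2\,\frac{(\sqrt{\nu_+}-\sqrt{\nu_-})^2}{N_{11}}\le\theta^2h.$$
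Consequently $|z_g^2-z^2|\le(2\theta+\theta^2)h$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $S=S_J$ and $d_j=\hat d_j$, and drop the hats. The resulting function (2) differs from $F_n$ by at most $2(J-1)$ terms of the form
$$\pm p_j\{\log q_k(\cdot\,;S_j)-\log q_k(\cdot\,;S_J)\}.$$
Lemma 2 applies to each term, and (4) implies $\theta<1$. At a stationary point of $F_n$, in any direction, we therefore have
$$\Big|\sum d_ja_j\Big|\le2(J-1)\theta\sqrt{h_J/(1-\Lambda)}.$$
Use (7), $\lambda<3$ and $|a_J|\le\sqrt{h_J}$. Half the second derivative of $F_n$ is then at least
$$\frac{h_J}{1-\Lambda}\Big\{c\Big(1-\frac\Lambda{\Lambda^*}\Big)-2(J-1)(3\theta+2\theta+\theta^2)\Big\},$$
which is positive by (4).

Every stationary point of $F_n$ is thus a nondegenerate local minimum. Uniqueness follows by a classical argument (cf. [8]). Since $F_n\to\infty$ at infinity, each trajectory of its negative gradient flow converges to one of these minima. Their basins are disjoint open sets covering the connected space $\mathbb R^K$, so there is only one. ∎

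*Proof of Theorem 2(a).* The same argument with $\theta=0$ shows that $F$ has one stationary point, with positive definite Hessian. Under MCAR, $(\hat\Lambda,\hat c,\theta)\to(\Lambda,c,0)$ in probability, so (4) holds with probability tending to one. Uniform convergence gives $\hat\beta\to\beta^*$. ∎

### B.3 Modes can tie just above the threshold.

*Proof of Theorem 2(b).* Consider the positive quadratics
$$f_1(t)=1-2ct+\tfrac23c(1+c)t^2,\qquad f_2(t)=1+2dt+\tfrac23d(1+d)t^2.$$
This pair corresponds to the cusp of the bimodal region in [3]. Expanding gives
$$df_1'f_2+cf_2'f_1=\tfrac89cd(1+c)(1+d)\,t^3.$$
So $d\log f_1+c\log f_2$ has its unique minimum, zero, at $t=0$.

Replace $f_1$ by $f=f_1+\nu t-\varepsilon t^2$, with $\nu$ and $\varepsilon$ small, and let $\Phi=d\log f+c\log f_2$. The difference $\min_{t\le0}\Phi-\min_{t\ge0}\Phi$ is continuous in $(\nu,\varepsilon)$. When $\varepsilon=0$ and $\nu\ne0$, its sign is opposite to that of $\nu$. By the intermediate value theorem, it vanishes at points $(\nu,\varepsilon)$ arbitrarily near the origin with $\varepsilon>0$.

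At such a point, $t=0$ is not a minimizer: either $\Phi'(0)\ne0$, or $\nu=0$ and $\Phi''(0)=-2d\varepsilon<0$. So $\Phi$ has two global minimizers with a local maximum between them. The numerator of $\Phi'$ is cubic, so these three roots are simple and there are no others.

Let $r$ be the largest number with $f-rf_2\ge0$. It is the smaller generalized eigenvalue of the two quadratic forms, so it is positive and continuous in $(\nu,\varepsilon)$. Also $f-rf_2=\ell^2$ for an affine function $\ell$. Choose second moments for $(Y_1,X_1,A)$ so that
$$\operatorname{Var}(Y_1-tX_1)=f(t),\qquad\operatorname{Var}A=1,\qquad\operatorname{Cov}(Y_1-tX_1,A)=\ell(t).$$
This covariance matrix is nonsingular because $rf_2$ is positive definite. Set $D_J=A$. Let the remaining changes and covariates have unit variance and be uncorrelated with all other variables in $(X,Y_1,D)$. Then
$$q_j=f(\beta_1)+\sum_{k\ge2}\beta_k^2\quad(j<J),\qquad q_J=rf_2(\beta_1)+\sum_{k\ge2}\beta_k^2.$$
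Hence $F$ has exactly two global minimizers, both nondegenerate.

It remains to find $\Lambda$. It equals $1-rh_2/h_1$, where $h_1,h_2$ are the leading coefficients of $f,f_2$. At $\nu=\varepsilon=0$, (5) gives
$$1-\frac{r_0h_2}{h_1}=\Lambda^*,\qquad(1-r_0)(h_1-r_0h_2)=(2-s)^2=(c+dr_0)^2.$$
The second identity says that $f_1-r_0f_2$ is a perfect square. Thus $r=r_0$ and $\Lambda=\Lambda^*$ at the origin. By continuity, $\Lambda<\Lambda_0$ for a small enough perturbation. ∎

### B.4 The data select among tied modes.

Suppose that, in an MCAR trial, $F$ has finitely many global minimizers $\beta^{(m)}$, each with positive definite Hessian. At each one, write $R(\beta^{(m)})=\Gamma e$. Here $\Gamma$ is unit lower triangular, and $e_1,\dots,e_J$ are uncorrelated with variances $v_j$. Define
$$\psi_m=2\tilde W\sum_{j\le T}\frac{\Gamma_{Jj}e_j}{p_j},\qquad\sigma_m^2=E\psi_m^2=4\sum_j\frac{\Gamma_{Jj}^2v_j}{p_j},$$
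$$\varphi_m=\log q_T(\beta^{(m)})+\frac{U_T(\beta^{(m)})^2}{q_T(\beta^{(m)})}.$$
Let $(Z_m,G_m)_m$ be centered Gaussian with the covariance matrix of $(\psi_m/\sigma_m,\varphi_m)_m$.

**Lemma 3.** *Suppose $\operatorname{Var}(\varphi_m-\varphi_{m'})>0$ whenever $m\ne m'$, and let $m^*=\arg\min_mG_m$. Then*
$$\big(\hat\beta,\ n\,\mathrm{SE}^2,\ (\hat\tau_J-\tau_J)/\mathrm{SE}\big)\rightsquigarrow\big(\beta^{(m^*)},\ \sigma_{m^*}^2,\ Z_{m^*}\big).$$

*Proof. Selection.* The comparison of modes resembles the comparison of non-nested models in [13]. By uniform convergence, $\hat\beta$ approaches the set of global minimizers. The function $F_n$ is smooth in $\beta$ and in the $\sqrt n$-consistent statistics $(\hat p_j,S_j)$. By the implicit function theorem, with probability tending to one it has a unique local minimizer $\hat\beta^{(m)}$ near each $\beta^{(m)}$. This minimizer is $\sqrt n$-consistent, and
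$$F_n(\hat\beta^{(m)})=F_n(\beta^{(m)})+O_p(1/n).$$

Now replace the fitted parameters of the $J$ regressions in B.1 by their population values. This changes the average log-likelihood by $O_p(1/n)$. At those values, factor a subject's normal density into that of the observed changes and that of $R_1$ given the changes. Minus twice the log-density is then $\varphi_m$ plus a term that does not depend on $m$. Hence
$$\sqrt n\{F_n(\hat\beta^{(m)})-F_n(\hat\beta^{(m')})\}=n^{-1/2}\sum_i(\varphi_{m,i}-\varphi_{m',i})+o_p(1).\tag{8}$$
The summands have mean zero because $E\varphi_m=F(\beta^{(m)})+1$.

*Estimation at mode $m$.* Let $\Delta_j$ denote the difference between arm means among subjects with $T\ge j$. Since $X$ has the same population mean in both arms, the $j$th regression gives
$$[\hat\Gamma^{-1}(\hat\tau-\tau)]_j=\Delta_j[\hat\Gamma^{-1}R(\hat\beta^{(m)})]_j.$$
Both $\Delta_j\tilde X$ and $\Delta_j\tilde Y_k$, $k\le j$, are $O_p(n^{-1/2})$. We may therefore replace $\hat\Gamma$ and $\hat\beta^{(m)}$ by their limits, obtaining
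$$\sqrt n(\hat\tau_J-\tau_J)=n^{-1/2}\sum_i\psi_{m,i}+o_p(1).\tag{9}$$

*Standard errors at mode $m$.* The limiting inverse covariance of a subject's observed outcomes, padded with zeros, is
$$\Omega_T=\Gamma^{-\top}\operatorname{diag}\{1(j\le T)/v_j\}\,\Gamma^{-1}.$$
Centering $W$ changes only the intercepts. After centering, the limiting information for $\tau$ is $E\Omega_T/4$, and its cross-blocks with $(\mu,\beta)$ vanish because $W$ is independent of $(X,T)$.

The last diagonal entry of $(E\Omega_T/4)^{-1}$ is $\sigma_m^2$. Multiplying this inverse by the score $\tilde W\Omega_TR/2$ gives a vector with last entry $\psi_m$. So the model-based and sandwich versions of $n\,\mathrm{SE}^2$ both converge to $\sigma_m^2$.

The joint central limit theorem for (8) and (9) completes the proof, since $m^*$ is almost surely unique. ∎

Theorem 3(a) is the case of a single minimizer, which Theorem 2(a) supplies.

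We need one further bound. The decomposition $\tilde D_J=(\Gamma_{J1}-1)e_1+\sum_{j\ge2}\Gamma_{Jj}e_j$ is orthogonal, and $p_j\ge c$. Therefore
$$E\{\psi_m-2\tilde WU_1(\beta^{(m)})\}^2\le\frac4c\,E\tilde D_J^2.\tag{10}$$

### B.5 The test can over-reject just above the threshold.

*Proof of Theorem 3(b).* Take the covariance matrix from Theorem 2(b) and multiply every change $D_j$ by a small $\eta>0$. This alters neither $F$ nor $\Lambda$. Let $V=(X,Y_1,D/\eta)$, whose covariance does not depend on $\eta$. We will give $V$ mean zero and this covariance in both arms, so $\tau_J=0$.

Write $\psi_m/\sigma_m=\tilde WL_{m,T}(V)$ and $\varphi_m=\log q_T(\beta^{(m)})+Q_{m,T}(V)$. The forms $L_{m,j}$ are linear, the forms $Q_{m,j}$ are quadratic, and both are determined by second moments. Then
$$\operatorname{Cov}(Z_1-Z_2,\,G_1-G_2)=E[\tilde W\mathcal P(V)],\qquad\mathcal P=\sum_jd_j(L_{1,j}-L_{2,j})(Q_{1,j}-Q_{2,j}).$$

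*The cubic $\mathcal P$ is not a function of $X$ alone.* Put $u_m=Y_1-X^\top\beta^{(m)}$. By (10), as $\eta\to0$ its coefficients converge to those of
$$\Big(\frac{u_1}{\sqrt{q_1(\beta^{(1)})}}-\frac{u_2}{\sqrt{q_1(\beta^{(2)})}}\Big)\sum_jd_j(Q_{1,j}-Q_{2,j}).$$
The first factor is nonzero because $\beta^{(1)}\ne\beta^{(2)}$. On setting the changes to zero, the second becomes $w_1u_1^2-w_2u_2^2$ with $w_1,w_2>0$. Its coefficients on $Y_1^2$ and $Y_1X$ cannot all vanish. The product therefore has positive degree in $Y_1$, and so does $\mathcal P$ for small $\eta$. Fix such an $\eta$.

*Choice of third moments.* Write $V=C\xi$, where $C$ is the lower triangular Cholesky factor of its covariance, with $X$ listed first. Let $P_0$ make the coordinates of $\xi$ independent and uniform on four points, with mean zero and variance one.

On this grid, monomials of degree at most three in each coordinate are linearly independent. Hence $\mathcal P$ lies outside the span of the functions of $X$ and the polynomials of degree at most two. Let $g\ne0$ be its residual after projection onto that span in $L^2(P_0)$.

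For small $\varepsilon>0$, give $V$ the density $1-\varepsilon\tilde Wg$ relative to $P_0$, conditionally on $W$. Both arms retain the same distribution of $X$ and the required first two moments. Moreover,
$$E[\tilde W\mathcal P(V)]=-\varepsilon E_0g^2<0.$$

*Rejection probability.* It follows that $G=G_2-G_1$ is nondegenerate and that $\rho_1>\rho_2$, where $\rho_m=\operatorname{Corr}(Z_m,G)$. Let $\Psi(\rho)$ be the probability that a standard bivariate normal with correlation $\rho$ lies in $(z_\alpha,\infty)\times(0,\infty)$. Its derivative is the density at $(z_\alpha,0)$, so $\Psi$ is strictly increasing. By Lemma 3, the limiting rejection probability is
$$P(Z_1>z_\alpha,G>0)+P(Z_2>z_\alpha,G<0)=\alpha+\Psi(\rho_1)-\Psi(\rho_2)>\alpha.\qquad∎$$

### B.6 Many tied modes can drive the type I error to one.

*Proof of Theorem 4.* Index modes by $m=0,\dots,J-1$, and let $\delta_m=d_1+\dots+d_m$, with $\delta_0=0$. We construct trials indexed by a large number $H$. In Steps 1–3, the dropout probabilities are fixed and limits refer to $H\to\infty$.

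*Step 1: the trial.* Let $I\sim\text{Bernoulli}(1/H)$, and let $u_m,u'_m$ be uniform random signs. Take all of these, $W$ and $T$ to be independent. Set
$$\xi_m=\sqrt H\,Iu_m\quad(m\ge0),\qquad\zeta_m=\sqrt H\,Iu'_m\sqrt{1+\tilde W(u_0-u_m)/2}\quad(m\ge1).$$
In each arm, these $2J-1$ variables have mean zero and identity covariance. For tuning constants $\nu_m\in[-1,1]$, put
$$\omega_{j,m}=e^{\nu_m}H^{1(j\le m)-\delta_m},\qquad P_m=\sqrt{\omega_{1,m}}\,\xi_m.$$
Define, for $m\ge1$,
$$Y_1=P_0,\qquad X_m=P_0-P_m,\qquad D_{m+1}=H^{-1}\big(\sqrt{1-1/H}\,\xi_m-H^{-1/2}\zeta_m\big).$$
The covariates depend only on the $\xi_m$, so they are independent of $W$. This is an MCAR trial with bounded data and $\tau_J=0$.

Reparametrize by $t_m=\beta_m$ for $m\ge1$ and $t_0=1-\sum_m\beta_m$. Then $Y_1-X^\top\beta=\sum_mt_mP_m$. If $m=0$ or $j\le m$, regression on $D_2,\dots,D_j$ leaves $P_m$ unchanged. Otherwise it leaves the residual
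$$\sqrt{\omega_{j,m}}\,\big(H^{-1/2}\xi_m+\sqrt{1-1/H}\,\zeta_m\big).\tag{11}$$
Therefore
$$q_j=\sum_m\omega_{j,m}t_m^2,\qquad\sum_jd_j\log\omega_{j,m}=\nu_m.$$

*Step 2: $J$ tied modes.* Fix $m$. For $k\ne m$, let $\rho_k=\max_j\omega_{j,k}/\omega_{j,m}$. Its power of $H$ is $1-(\delta_k-\delta_m)$ if $k>m$, and $\delta_m-\delta_k$ if $k<m$. Both are positive, so $\rho_k\to\infty$.

The numbers $\chi_{jk}=\omega_{j,k}/(\rho_k\omega_{j,m})$ equal $1$ or $1/H$. For each $k$, the set of $j$ with $\chi_{jk}=1$ is nonempty and does not depend on $H$ or $\nu$. In the coordinates $x_k=\sqrt{\rho_k}\,t_k/t_m$,
$$F=\nu_m+2\log|t_m|+\sum_jd_j\log\Big(1+\sum_{k\ne m}\chi_{jk}x_k^2\Big),\qquad t_m=\Big(1+\sum_{k\ne m}\frac{x_k}{\sqrt{\rho_k}}\Big)^{-1}.\tag{12}$$

A global minimizer has $F\le1$, and it has $|t_m|\ge1/J$ for some $m$. By (12), its coordinates $x$ for that $m$ lie in a closed ball whose radius depends only on the $d_j$.

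On this ball, $F-\nu_m$ converges with its first two derivatives, uniformly in $\nu$, to
$$\sum_jd_j\log\Big(1+\sum_{k:\,\chi_{jk}=1}x_k^2\Big).$$
The limit has a unique, nondegenerate minimum of zero at $x=0$. For large $H$, $F$ therefore has a unique, nondegenerate minimizer $\beta^{(m)}$ on the ball, with $x\to0$. The minimum value $F_m(\nu)$ is continuous in $\nu$ and equals $\nu_m+o(1)$ uniformly.

The map $\nu\mapsto(\nu_m-F_m(\nu))_m$ thus sends $[-1,1]^J$ continuously into itself. At a Brouwer fixed point, every $F_m$ is zero. With this choice, the $\beta^{(m)}$ are exactly the global minimizers. They are distinct because $t_m\to1$ and the other $t_k\to0$ at $\beta^{(m)}$.

*Step 3: the Gaussian limit.* At $\beta^{(m)}$ we have $x\to0$. By (11), $U_j/\sqrt{q_j}$ equals $\zeta_m$ when $j>m\ge1$, and $\xi_m$ otherwise, up to a linear combination of the $\xi$'s and $\zeta$'s with vanishing coefficients. Also $\log q_j=O(\log H)$, and
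$$\xi_m^2=HI,\qquad\zeta_m^2=HI+\tfrac12\sqrt H\,\tilde W(\xi_0-\xi_m).$$
The error in $U_T^2/q_T$ is $HI\cdot o(1)$, whose $L^2$ norm is $o(\sqrt H)$. Using also (10), we obtain, with errors tending to zero in $L^2$,
$$\psi_m/\sigma_m=\tilde W\xi_m+o(1),\qquad 2H^{-1/2}(\varphi_m-\varphi_0)=1(T>m)\,\tilde W(\xi_0-\xi_m)+o(1).$$

The variables $1(T=j)\tilde W\xi_m$ are uncorrelated, with variances $d_j$. Rescaling all the differences $G_m-G_0$ by one positive constant does not change $m^*$. After this rescaling, the Gaussian vector in Lemma 3 converges in distribution to
$$Z_m=\sum_j\sqrt{d_j}\,N_{j,m},\qquad G_m-G_0=\sum_{j>m}\sqrt{d_j}\,(N_{j,0}-N_{j,m}),\tag{13}$$
where the $N_{j,m}$ are independent standard normals. All differences $G_m-G_{m'}$ in (13) are nondegenerate. So Lemma 3 applies for large $H$, and letting $H\to\infty$ gives
$$\bar\alpha\ge P(Z_{m^*}>z_\alpha),$$
with the right side computed from (13).

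*Step 4: the two limits.* As $c\to1$ with $J$ fixed, $Z_m\to N_{J,m}$ and $G_m-G_0\to N_{J,0}-N_{J,m}$. Hence $Z_{m^*}$ converges to the maximum of $J$ independent standard normals. This proves (a).

For (b), write $G_m-G_0=B_m-V_m$ for $m\ge1$, where
$$B_m=\sum_{j>m}\sqrt{d_j}\,N_{j,0},\qquad V_m=\sum_{j>m}\sqrt{d_j}\,N_{j,m}.$$
Kolmogorov's inequality gives $\max_m|B_m|=O_p(1)$. The $V_m$ are independent centered normals with variances at least $c$, so $\max_mV_m\to\infty$ in probability as $J\to\infty$. It follows that $P(m^*=0)\to0$ and, on $\{m^*\ge1\}$,
$$V_{m^*}\ge\max_mV_m-2\max_m|B_m|\to\infty.$$

The remainder $Z_m-V_m$ involves only the $N_{j,m}$ with $j\le m$, which play no part in determining $m^*$. Conditionally on $m^*\ge1$, it is therefore centered normal with variance at most one. Thus $Z_{m^*}\to\infty$ in probability, which proves (b). ∎
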